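# A Short Proof of the Decomposition Theorem for Unit Ball Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuhn, Moscibroda, and Wattenhofer showed that on a unit ball graph over a metric of doubling dimension $\rho$, a $(2,2^{4\rho})$-network decomposition can be computed deterministically in $O(\log^* n+2^{8\rho})$ rounds. Here, nodes have $O(\log n)$-bit IDs and know $\rho$, the ID length, and the distances to their neighbors. Their proof runs a complete $O(\log^* n)$-time coloring algorithm at every distance scale, and once more on the clusters. We obtain the same bounds from a single loop of $O(\log^* n)$ elementary phases, and the proof quotes no result on distributed algorithms. It also gives a better bound on the message size: $O(\Delta K)$ bits, if $\Delta$ is the maximum degree and IDs and distances fit into $K$ bits.

**Keywords:** distributed algorithms, doubling dimension, locality, network decomposition, ruling sets, unit ball graphs

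## 1. INTRODUCTION

A node of a wireless network may have very many neighbors, but only few of them can be far from each other. Hence, once well-separated leaders have been elected, the network can be organized like a graph of bounded degree. The difficulty lies in the election, since the classical fast methods for breaking symmetry need the degree to be small already.

Kuhn, Moscibroda, and Wattenhofer [5] overcame this difficulty for nodes that can measure distances. The purpose of this paper is to give a simpler proof of their main theorem, by means of a different algorithm.

### 1.1 Model

We use the model of [5]. The $n$ nodes of a *unit ball graph* $G=(V,E)$ lie in a metric space, and $u,v$ are adjacent exactly when $d(u,v)\le 1$. The word *distance* always refers to $d$, whereas *hops* are counted in $G$. The metric has *doubling dimension* $\rho$, so that $\lambda:=2^\rho$ balls of radius $R/2$ suffice to cover any ball of radius $R$. We need only the following consequence, for integers $k\ge 0$:

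$$\text{every ball of radius } 3 \text{ is covered by at most } \lambda^k \text{ balls of radius } 3/2^k. \tag{1}$$

Communication is synchronous, with one message per neighbor per round, and local computation is free. Nodes have distinct IDs of $b=O(\log n)$ bits and know the distances to their neighbors. They also know $b$ and $\rho$; the algorithm of [5] needs such knowledge as well, to determine how many rounds to run. When measuring messages, we assume that an ID or a distance takes at most $K$ bits. The maximum degree of $G$ is $\Delta$.

A *$(D,C)$-decomposition* partitions $V$ into clusters that induce connected subgraphs of diameter at most $D$, and colors the clusters with at most $C$ colors so that clusters joined by an edge have different colors.

### 1.2 Results

The main theorem of [5] (Theorem 5.6 there) provides, in this model, a $(2,2^{4\rho})$-decomposition in $O(\log^* n+2^{8\rho})$ rounds with messages of

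$$O\Big(\big[(\log^* n+2^{4\rho})^{O(\rho)}+\Delta\big]\cdot K\Big)$$

bits. Our Theorem 3.5 gives the same diameter, number of colors, and time for every $\rho$, with messages of $O(\Delta K)$ bits.

The idea is to let short labels and low density improve each other. If the candidates for leadership have labels of $L$ digits, one pass per digit thins them out until they are about $1/L^3$ apart. Then only $L^{O(\rho)}$ candidates remain near any node, and $\log_2 L$ digits in base $2^{O(\rho)}$ suffice to tell them apart. We start from the IDs and repeat until one digit is left. The surviving candidates are the leaders, and their last digit says when each of them may pick a color.

Section 2 compares this with earlier proofs and gives the sources of the ingredients. Section 3 contains the whole proof, and Section 4 concludes.

## 2. RELATED WORK

The algorithm of [5] doubles a radius from the smallest distance between two nodes up to $1/2$. At each of these arbitrarily many scales, it computes a maximal independent set (MIS) using Linial's coloring theorem [6]. To make this fast, nodes gather a neighborhood of $O(\log^* n+2^{4\rho})$ hops and simulate all scales locally. Small and large scales are treated separately to bound the messages. A further call to Linial's theorem colors the clusters.

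Our proof has no MIS subroutine, no gathering of large neighborhoods, and no separate $\log^* n$-time coloring stage. In place of Linial's theorem it uses only the one-step color reduction behind it, once per phase.

For graphs of bounded growth, distances are not needed. An MIS can be computed in $O(\log\Delta\cdot\log^* n)$ rounds [4], and Schneider and Wattenhofer [9] achieve $O(\log^* n)$ rounds with short messages. Their algorithm repeats an $O(\log^* n)$-round procedure a number of times that depends on the growth bound. The dimension therefore enters as a factor, and the additive bound $O(\log^* n+2^{8\rho})$ does not follow.

The individual ingredients of our proof are known.

- The thinning rule is the ruling set algorithm of Awerbuch, Goldberg, Luby, and Plotkin [1], extended to larger bases by Schneider, Elkin, and Wattenhofer [8]. We use the digit-by-digit form of Kuhn, Maus, and Weidner [3], who credit its binary case to Henzinger, Krinninger, and Nanongkai.
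- The renaming rule is Linial's color reduction step [6] with the polynomials of Erdős, Frankl, and Füredi [2]; see also [7].
- The use of summable radii, the observation that many steps over short edges fit into one round, and the final packing and greedy coloring argument are taken from [5].

In [3, 8], color reduction is run to completion before a ruling set is computed. What we add is to alternate the two, at a radius determined by the current label length. We know of no earlier proof along these lines.

## 3. NETWORK DECOMPOSITION

Section 3.1 presents the algorithm and proves it correct. Section 3.2 counts rounds and bits.

### 3.1 Basic Algorithm

Let $q$ be the power of two with $4\lambda^4\le q<8\lambda^4$, and let $B:=q^2=O(2^{8\rho})$. Labels are nonnegative integers written in base $B$, and $x[i]$ denotes the $i$-th lowest digit of $x$. Define

$$L_0:=1,\qquad L_j:=2^{L_{j-1}},\qquad r_j:=3/L_j^3\qquad (j\ge1).$$

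Let $t\ge1$ be the least index with $B^{L_t}\ge 2^b$. Then $t=O(\log^* n)$. Since $L_j\ge2^j$, we have

$$\sum_{j=1}^t L_jr_j\;\le\;\sum_{j=1}^t \frac{3}{4^{j}}\;<\;1. \tag{2}$$

This sum will bound both the cluster radius and the time spent on thinning.

**Algorithm 1** Network Decomposition

```
1: S := V; every node v sets its label x_v := ID(v)
2: for j := t downto 1 do                                 (phase j)
3:    for i := 1 to L_j do                                (pass i)
4:       for c := 0 to B-1 do                             (step c)
5:          simultaneously remove from S every v for which some
            u in S has d(u,v) <= r_j and x_u[i] = c < x_v[i]
6:    rename the nodes of S as in Lemma 3.2
7: every node joins a nearest node of S, its leader
8: for c := 0 to B-1 do
9:    every cluster whose leader has label c takes the least
      color in {1,2,...} that no adjacent cluster has taken
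```

At the start of phase $j$, the following invariant will hold.

> $(I_j)$ All nodes of $S$ have labels less than $B^{L_j}$, and any two of them that are at most three hops apart have different labels.

The IDs satisfy $(I_t)$. We first show that short labels lead to a sparse set.

**Lemma 3.1.** *Assume $(I_j)$. Lines 3–5 of phase $j$ increase the distance from any node to $S$ by at most $L_jr_j$. Afterwards, any two nodes of $S$ are at distance more than $r_j$.*

*Proof.* Suppose that $u$ removes $v$ in step $c$ of pass $i$. Then $x_u[i]=c$, and from this step on, the pass removes only nodes whose $i$-th digit exceeds $c$. So $u$ survives the pass. Each of the $L_j$ passes thus increases the distance to $S$ by at most $r_j$.

Now suppose that two nodes $u,v$ with $d(u,v)\le r_j$ both survive all passes. They are adjacent, so their labels differ, say $x_u[i]<x_v[i]$. Then $u$ removes $v$ in step $x_u[i]$ of pass $i$, a contradiction. ∎

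Conversely, a sparse set admits shorter labels.

**Lemma 3.2.** *Assume $(I_j)$, and that any two nodes of $S$ are at distance more than $r_j$. Let $\ell:=L_{j-1}$. Then every ball of radius 3 contains at most $\lambda^{4\ell}$ nodes of $S$. Moreover, each $v\in S$ can compute a new label from its own label and the set of labels of $S$ within three hops, such that $(I_{j-1})$ holds.*

*Proof.* A ball of radius $r_j/2=3/2^{3\ell+1}$ contains at most one node of $S$. By (1), a ball of radius 3 contains at most $\lambda^{3\ell+1}\le\lambda^{4\ell}$ of them.

Let $Q:=q^\ell$, so that $Q\ge4^\ell\lambda^{4\ell}\ge2L_j\lambda^{4\ell}$. As $Q$ is a power of two, we can identify $\{0,\dots,Q-1\}$ with a field. Since $x_v<B^{L_j}\le Q^{2L_j}$, the base-$Q$ digits of $x_v$ are the coefficients of a polynomial $p_v$ of degree less than $2L_j$ over this field.

Each other node $u\in S$ within three hops of $v$ has $p_u\ne p_v$, so $p_u$ and $p_v$ agree at fewer than $2L_j$ points. There are fewer than $\lambda^{4\ell}$ such nodes $u$. Hence $v$ can choose a point $a$ with $p_v(a)\ne p_u(a)$ for all of them. Its new label is the pair $(a,p_v(a))$, read as a number less than $Q^2=B^\ell$. None of these nodes $u$ picks the same pair, since that would require $p_u(a)=p_v(a)$. ∎

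**Lemma 3.3.** *The output of Algorithm 1 is a $(2,2^{4\rho})$-decomposition.*

*Proof.* By Lemmas 3.1 and 3.2, the invariant is maintained, and $(I_0)$ holds after the last phase. By Lemma 3.1 and (2), every node is then at distance less than 1 from $S$. So each leader is adjacent to all other members of its cluster, and clusters have diameter at most 2.

Leaders of adjacent clusters are at most three hops apart. By $(I_0)$, their labels are different and less than $B$. Therefore lines 8–9 color every cluster, and never two adjacent clusters at once, so the coloring is proper. By Lemma 3.2 with $j=1$, a cluster is adjacent to at most $\lambda^4-1$ others. No color exceeds $\lambda^4=2^{4\rho}$. ∎

### 3.2 Fast Implementation

Phase $j$ has $BL_j$ thinning steps. Each of them carries information over a distance of only $r_j$, so a node can perform many steps by looking at its neighbors once.

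**Lemma 3.4.** *Algorithm 1 can be run in $4t+5B+3$ rounds.*

*Proof.* In two initial rounds, each node sends its ID and then the list of its neighbors with their distances. Every node now knows all edges among itself and its neighbors, with their lengths.

*Lines 3–5.* Let $H$ be the graph on the current set $S$ formed by the edges of length at most $r_j$. Whether a node survives a step depends only on itself and its neighbors in $H$. By induction, whether $v$ survives the next $s:=\lfloor1/r_j\rfloor$ steps is determined by the labeled subgraph of $H$ on the nodes reachable from $v$ by at most $s$ edges of $H$. These nodes are within distance $sr_j\le1$ of $v$. Thus $v$ knows this subgraph after one round in which the current members of $S$ send their labels. Since $s\ge1/(2r_j)$, the steps of phase $j$ take at most $2BL_jr_j+1$ rounds. By (2), this adds up to at most $2B+t$ over all phases.

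*Line 6.* The labels of $S$ are flooded for three rounds: the members of $S$ send their labels, and then all nodes twice forward the set of labels of $S$ known to them. This takes $3t$ rounds in total.

*Lines 7–9.* From the last flood, each node knows its neighbors in $S$, and it notifies its leader in one round. Each value of $c$ then takes three rounds. Newly colored leaders inform their clusters, all nodes of colored clusters send their color to their neighbors, and all nodes report the colors they received to their leaders. ∎

It remains to bound the size of the messages.

**Theorem 3.5.** *Let $G$ be a unit ball graph over a metric of doubling dimension $\rho$, whose nodes have distinct $O(\log n)$-bit IDs and know $\rho$, the ID length, and the distances to their neighbors. Then a $(2,2^{4\rho})$-decomposition of $G$ can be computed deterministically in $O(\log^* n+2^{8\rho})$ rounds. If IDs and distances fit into $K$ bits, messages of $O(\Delta K)$ bits suffice. The hidden constants do not depend on $\rho$.*

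*Proof.* Lemmas 3.3 and 3.4 give everything except the message size.

The labels sent in phase $j$ have $b_j$ bits, where $b_t=b$ and $b_j=L_j\log_2B$ for $j<t$. The minimality of $t$ gives $b_j<b$ for $1\le j<t$. Since $L_{j-1}\le L_j/2$, it follows that $\sum_{j=1}^t b_j<3b$. Colors are at most $n\le2^b$. Apart from the third round of each flood, every message lists $O(\Delta)$ IDs, distances, labels, or colors, and so has $O(\Delta K)$ bits.

A message in the third round of a flood lists labels of nodes within two hops of the sender. By (1), these nodes lie in at most $\lambda^3$ balls of radius $3/8$. The nodes in each such ball form a clique, so the message has at most $\lambda^3(\Delta+1)b_j$ bits. We spread it over $\lceil\lambda^3b_j/b\rceil$ rounds, sending at most $(\Delta+1)b=O(\Delta K)$ bits in each. Over all phases, this adds fewer than $3\lambda^3$ rounds, which is within the time bound. ∎

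**Remark.** The proof uses the metric only through the triangle inequality and (1). Theorem 3.5 therefore holds whenever (1) holds for a known $\lambda$, with $\rho:=\log_2\lambda$. This is a weaker assumption than doubling, which the proof in [5] uses at every scale. For example, $m$ points at pairwise distance $1/m$ have doubling dimension $\log_2m$, but satisfy (1) with $\lambda=2$.

## 4. CONCLUSIONS

When nodes know the distances to their neighbors, decomposing a unit ball graph of small doubling dimension does not require breaking symmetry anew at every scale. One sequence of $O(\log^* n)$ color reduction steps is enough, provided that before each step the current labels are used to thin out the candidates. The same loop then yields both the leaders and the schedule for coloring their clusters.
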